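# Adding the Zero Model: A short proof of the loss expansions for minimal variance and minimal error aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Several models of one quantity can be combined with free weights or with weights that sum to one. Fitting the weights to data gives, respectively, Minimal Empirical Error Aggregation (MEEA) and Minimal Empirical Variance Aggregation (MEVA). The main theorem of Bourdais and Owhadi (2025) expands the loss of each method as the sample size $N$ grows. We give a short proof under the assumptions implicit in their setting: i.i.d. data, finite fourth moments and nondegenerate second moments. The proof observes that MEEA is MEVA with one extra model, which always predicts zero, so a single exact identity treats both methods. It also improves the MEEA remainder from order $N^{-1/2}$ to order $N^{-1}$ in probability. The original statement calls its two limiting random variables distinct. We show that their laws differ exactly when, with positive probability, the models disagree and the minimal variance aggregate misses the target. This condition can fail under the original hypotheses.

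## 1 Introduction

A practitioner who has several solvers or regressors for the same quantity must decide how to weight their predictions. One option is to regress the target on them. Another is to estimate the second moments of their errors and choose the best weights summing to one. The first option is at least as good when the distribution is known, but the second has fewer parameters to learn.

Bourdais and Owhadi (2025, Theorem 1) compare these options through an asymptotic expansion of each loss. Their proof applies the Sherman–Morrison formula twice, perturbs the two estimators separately, and relies on computer algebra at two points. We replace it with one block linear system and one identity, each checked in a few lines.

**Related work.** Minimal variance weights go back to Bates and Granger (1969). Granger and Ramanathan (1984) identified them with constrained regression coefficients, and Zou et al. (2025) give a recent comparison of weight constraints. The usual way to remove the sum-to-one constraint is to regress on differences of models, as Kempf and Memmel (2006) do for portfolios.

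The $1/N$ rate for the excess loss of least squares is classical. So is the method of writing that excess as a quadratic form in the estimation error, which we borrow (White, 1980; Hsu et al., 2014; Mourtada, 2022). Nor is the zero model a new device: its weight is a slack variable, like the cash position of a portfolio.

The only earlier proof of the theorem that we know is the original one. Another could be assembled from regression theory, by rewriting MEVA as an unconstrained regression. It would still need a separate computation of the ratio of the two optimal losses, in which the second moment matrix of the models is a rank-two update of that of their errors. We reduce in the opposite direction. The error matrix then appears unchanged as a block, and the same reduction gives both the ratio and the MEEA expansion.

**Contributions.** Under the assumptions of Section 2.1, we obtain the following.

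- **One argument for both methods.** We prove both expansions, with the explicit ratio of the optimal losses. Beyond elementary linear algebra, we use only the law of large numbers, the central limit theorem, Slutsky's lemma and the continuous mapping theorem. No Taylor expansion is needed.
- **A sharper remainder.** Both losses are within order $1/N$, in probability, of their limiting values. The theorem therefore does not show that MEVA converges at a faster rate than MEEA.
- **An exact condition for distinct limits.** We determine when the two limits in the original statement have different laws, and give an example where they coincide.

Section 2 defines the aggregates and Section 3 states the theorem. Section 4 examines two examples. The complete proof is Appendix A.

## 2 The two aggregations

### 2.1 Optimal weights when the moments are known

We keep the notation of Bourdais and Owhadi. The target $Y$ is a real random variable, and the random vector $M\in\mathbb R^n$ lists the predictions. With $\mathbf 1$ a vector of ones and $\epsilon>0$, write
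$$M=Y\mathbf 1+\epsilon Z,\qquad A=\mathbb E[ZZ^T],\qquad b=\mathbb E[YZ].$$
Their normalization $\|A\|_F=1$ plays no role in the proof. Set
$$s=\mathbf 1^TA^{-1}\mathbf 1,\qquad t=b^TA^{-1}\mathbf 1,\qquad u=b^TA^{-1}b,$$
$$\sigma^2=\mathbb E[Y^2]-u=\mathbb E\big[(Y-b^TA^{-1}Z)^2\big],\qquad \lambda=\frac{s\sigma^2}{s\sigma^2+(\epsilon+t)^2}.$$
We assume throughout that
$$Y\text{ and }Z\text{ have finite fourth moments},\qquad A\text{ is invertible},\qquad \sigma^2>0. \tag{H}$$
All three conditions are implicit in the original setting. The first is used in its central limit theorems, the second defines $s,t,u$, and the third is needed for $1/\lambda$ to exist.

The loss of a weight vector is $\mathcal L(\alpha)=\mathbb E[(Y-\alpha^TM)^2]$. The Minimal Error Aggregation (MEA) minimizes it over $\mathbb R^n$, and the Minimal Variance Aggregation (MVA) minimizes it subject to $\mathbf 1^T\alpha=1$. Their weights are
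$$\alpha^*=\mathbb E[MM^T]^{-1}\mathbb E[MY],\qquad \alpha_V=\frac{A^{-1}\mathbf 1}{\mathbf 1^TA^{-1}\mathbf 1}.$$

### 2.2 Weights learned from data

Let $(M^i,Y^i)_{i\le N}$ be i.i.d. copies of $(M,Y)$, with scaled errors $Z^i$, and let $\hat A=\frac1N\sum_i Z^i(Z^i)^T$. MEEA and MEVA use the weights
$$\hat\alpha_E=\Big(\sum_i M^i(M^i)^T\Big)^{-1}\sum_i M^iY^i,\qquad \hat\alpha_V=\frac{\hat A^{-1}\mathbf 1}{\mathbf 1^T\hat A^{-1}\mathbf 1}.$$
When an inverse does not exist, the estimator may be given any fixed value. The probability of this event tends to zero, so the choice does not affect convergence in distribution, which we denote by $\Rightarrow$.

## 3 A theorem on the losses of MEVA and MEEA

**Theorem 1.** *Assume (H). There are finite nonnegative random variables $Q^V$ and $Q^E$ such that, as $N\to\infty$,*
$$N\Big(\mathcal L(\hat\alpha_V)-\frac1\lambda\mathcal L(\alpha^*)\Big)\Rightarrow Q^V,\qquad N\big(\mathcal L(\hat\alpha_E)-\mathcal L(\alpha^*)\big)\Rightarrow Q^E. \tag{1}$$
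*In particular,*
$$\mathcal L(\hat\alpha_V)=\frac1\lambda\mathcal L(\alpha^*)+\frac1NK_N^V,\qquad \mathcal L(\hat\alpha_E)=\mathcal L(\alpha^*)+\frac1{\sqrt N}K_N^E, \tag{2}$$
*where $K_N^V\Rightarrow Q^V$ and $K_N^E\Rightarrow0$. These last two limits have different laws if and only if*
$$\mathbb P\big(\alpha_V^TM\ne Y\ \text{ and }\ M_1,\dots,M_n\text{ are not all equal}\big)>0. \tag{3}$$

The expansions (2), with both sequences converging to finite limits, are those of Bourdais and Owhadi. Their hypothesis $s,t,u\ne0$ is not needed.

Their statement also calls the limits "distinct". If this means only that each sequence has a limit of its own, Theorem 1 contains their statement with no further condition. If it means that the laws differ, their statement is true precisely under (3), because (2) determines $K_N^V$ and $K_N^E$ uniquely. Section 4.2 shows that (3) does not follow from their hypotheses.

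**Remark.** Condition (3) fails only when $Z$ lies almost surely in the union of the hyperplane $\alpha_V^\perp$ and the line $\mathbb R\mathbf 1$. It therefore holds whenever $n\ge2$ and $Z$ has a density.

## 4 Examples

Nothing in this section is used in the proof.

### 4.1 Sanity check: Gaussian models

Consider least squares with $d$ centered Gaussian regressors of nonsingular covariance, and independent centered Gaussian noise of variance $\tau^2$. For $N\ge d+2$, its expected loss is $\tau^2\big(1+\frac d{N-d-1}\big)$ (Breiman and Freedman, 1983; see also Mourtada, 2022).

Now let $(Y,M)$ be a centered Gaussian vector satisfying (H). MEEA is such a regression with $d=n$. MEVA is the regression of $Y-M_n$ on the differences $M_k-M_n$, $k<n$, so it has $d=n-1$. Since $\mathcal L(\alpha_V)=\mathcal L(\alpha^*)/\lambda$ by (5) below, for $N\ge n+2$ we get
$$\mathbb E\,\mathcal L(\hat\alpha_V)=\frac{\mathcal L(\alpha^*)}{\lambda}\,\frac{N-1}{N-n},\qquad \mathbb E\,\mathcal L(\hat\alpha_E)=\mathcal L(\alpha^*)\,\frac{N-1}{N-n-1}.$$
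Both remainders are $O(1/N)$, in agreement with (1). MEVA has the smaller expected loss exactly when $(1-\lambda)(N-n)<1$.

### 4.2 Pathological example: equal limits

Fix $n\ge1$, $\epsilon>0$ and an orthonormal basis $e_1,\dots,e_n$ with $e_1=\mathbf 1/\sqrt n$. Let $Z$ be uniform on the $2n$ points $\pm n^{1/4}e_k$, and let $Y=\mathbf 1^TZ+W$, where $W$ is an independent uniform sign. Then $A=I/\sqrt n$ has Frobenius norm one, $b=A\mathbf 1$, and
$$s=n^{3/2},\qquad t=n,\qquad u=\sqrt n,\qquad \sigma^2=1.$$
All the original hypotheses hold. However, $\hat A$ is diagonal in the basis $(e_k)$, so $\mathbf 1$ is one of its eigenvectors. Hence $\hat\alpha_V=\mathbf 1/n=\alpha_V$ whenever $\hat A$ is invertible, and both $K_N^V$ and $K_N^E$ converge to zero.

## 5 Discussion

MEEA and MEVA are one procedure, applied to lists of $n+1$ and $n$ models. This is why one computation suffices, and why both remainders in (1) have the same scale. Appendix B explains why the original calculation suggests different rates.

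The advice to prefer MEVA when $\lambda$ is near one and data are scarce remains valid in the Gaussian case of Section 4.1, where the gain comes from fitting one parameter fewer. Like the original theorem, ours concerns a fixed distribution and constant weights. It makes no claim about input-dependent weights or the experiments that use them.

## Appendix A. Proof of Theorem 1

Let $X$ be the vector of errors of any list of models, with finite fourth moments and with $G=\mathbb E[XX^T]$ invertible. Weights $a$ summing to one produce the error $a^TX$ and the loss $a^TGa$. Put
$$\ell=\frac1{\mathbf 1^TG^{-1}\mathbf 1},\qquad w=\ell\,G^{-1}\mathbf 1 .$$
If $\mathbf 1^Ta=1$, then $a-w$ is orthogonal to $Gw=\ell\mathbf 1$, so
$$a^TGa=\ell+(a-w)^TG(a-w). \tag{4}$$
Thus $w$ is the unique minimizer among such weights, and $\ell$ is its loss.

Define $\hat w$ in the same way from $\hat G=\frac1N\sum_iX^i(X^i)^T$. It is likewise the unique minimizer of the empirical loss. Since $\hat G\to G$ almost surely, we may ignore the event that $\hat G$ is singular.

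For the original list of models, $X=\epsilon Z$. This gives $w=\alpha_V$, $\hat w=\hat\alpha_V$ and $\ell=\mathcal L(\alpha_V)=\epsilon^2/s$.

### A.1 Characterization of the MEA through the zero model

Add the model $M_0=0$ to the list. The errors and their second moments become
$$X=\begin{pmatrix}-Y\\ \epsilon Z\end{pmatrix},\qquad G=\begin{pmatrix}\mathbb E[Y^2]&-\epsilon b^T\\-\epsilon b&\epsilon^2A\end{pmatrix},\qquad \det G=\sigma^2\det(\epsilon^2A)>0.$$
The map $\alpha\mapsto(1-\mathbf 1^T\alpha,\ \alpha)$ is a bijection from free weights on the original list to weights summing to one on the enlarged list. It preserves the prediction, hence both the true and the empirical loss. So, for the enlarged list,
$$w=(1-\mathbf 1^T\alpha^*,\ \alpha^*),\qquad \hat w=(1-\mathbf 1^T\hat\alpha_E,\ \hat\alpha_E),\qquad \ell=\mathcal L(\alpha^*).$$

To find $\ell$, solve $G\binom pq=\mathbf 1$ for $p\in\mathbb R$ and $q\in\mathbb R^n$. The lower block gives $q=\epsilon^{-2}A^{-1}(\mathbf 1+\epsilon pb)$, and the top row then reads $\sigma^2p=1+t/\epsilon$. Therefore
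$$\frac1{\mathcal L(\alpha^*)}=p+\mathbf 1^Tq=\frac s{\epsilon^2}+\frac{(1+t/\epsilon)^2}{\sigma^2}=\frac s{\lambda\epsilon^2}=\frac1{\lambda\,\mathcal L(\alpha_V)}. \tag{5}$$

### A.2 Perturbation of the weights

For either list, we have the exact identity
$$\hat w-w=(\hat w\mathbf 1^T-I)\,\hat G^{-1}(\hat G-G)w. \tag{6}$$
Indeed, $\hat G^{-1}(\hat G-G)w=w-\ell\hat G^{-1}\mathbf 1$ is $w$ minus a multiple of $\hat w$. The matrix $\hat w\mathbf 1^T-I$ sends $w$ to $\hat w-w$ and sends $\hat w$ to $0$.

The factor $(\hat w\mathbf 1^T-I)\hat G^{-1}$ converges almost surely to $B=(w\mathbf 1^T-I)G^{-1}$. The factor $(\hat G-G)w$ is the centered sample mean of the square-integrable vector $(w^TX)X$. By the central limit theorem and Slutsky's lemma, $\sqrt N(\hat w-w)\Rightarrow\xi$, where $\xi$ is a centered Gaussian vector with the covariance of $(w^TX)BX$. Taking $a=\hat w$ in (4) gives
$$N(\hat w^TG\hat w-\ell)\Rightarrow\xi^TG\xi. \tag{7}$$

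### A.3 Application to MEVA and MEEA

For the original list, (7) and (5) give the first limit in (1). For the enlarged list, (7) is the second limit. Dividing the latter sequence by $\sqrt N$ gives $K_N^E\Rightarrow0$, which proves (2).

It remains to decide when $Q^V=\xi^TG\xi$ vanishes almost surely. We have $Bx=0$ exactly when $G^{-1}x$ is a multiple of $w$, that is, when $x\in\mathbb R\mathbf 1$. In particular, $(w^TX)BX$ has mean $BGw=\ell B\mathbf 1=0$. Its covariance therefore vanishes exactly when, almost surely, $w^TX=0$ or $X\in\mathbb R\mathbf 1$. For $X=M-Y\mathbf 1$ and $w=\alpha_V$, this is the negation of (3). $\qquad\blacksquare$

## Appendix B. Comparison with the original computation

Appendix A.3 of Bourdais and Owhadi (2025) reports a centered Gaussian term of order $N^{-1/2}$ in the loss of MEEA. Such a term must vanish, because $\mathcal L(\hat\alpha_E)\ge\mathcal L(\alpha^*)$ for every sample.

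The term arises in their expansion of $(\epsilon+\hat t)^2$, where $\hat t=t+\delta t/\sqrt N$ to first order. The coefficient of $\delta t/\sqrt N$ is written as $2\epsilon$ in place of $2(\epsilon+t)$. With $D=s\sigma^2+(\epsilon+t)^2$, this omits from the loss the quantity
$$\frac{2\epsilon^2\,\mathbb E[Y^2]\,t\,\delta t}{\sqrt N\,D^2}.$$
Their reported first-order term is exactly its negative. Restoring the omitted quantity cancels that term, in agreement with (1).
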